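# Sharper Bounds for Newton's Method in Fractional Combinatorial Optimization with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the two strongly polynomial bounds in Radzik's analysis of Newton's method, assuming that the weights are nonnegative. For linear fractional combinatorial optimization with $p$ objects, the worst-case number of iterations is $(\frac12+o(1))\,p\log p/\log\log p$. This is below the $O(p\log p)$ bound known for the accelerated method. For the maximum mean-weight cut problem with $n$ vertices and $m$ arcs, Radzik proved a bound of $O(m)$ iterations and conjectured $O(n)$. We disprove the conjecture with networks that require $\Omega(m)$ iterations. We then give a modified method that needs only $O(n\log n)$ maximum flow computations, all with polynomially bounded integer capacities. It is deterministic and strongly polynomial, and runs in $nm^{1+o(1)}$ time. The best earlier strongly polynomial bound known to us is $O(m^2n)$.

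## 1 Introduction

An instance of *linear fractional combinatorial optimization* (LFCO) consists of a family $\mathcal X\subseteq\{0,1\}^p$ of structures over $p$ objects, a cost vector $a\in\mathbb R^p$ and a weight vector $b\in\mathbb R^p$. The task is to

$$\text{maximize}\quad \frac{ax}{bx}\quad\text{over } x\in\mathcal X .$$

As usual, every structure has $bx>0$ and some structure has $ax>0$. In this paper the weights of the individual objects are nonnegative, as they are when they represent times, lengths or sizes. The costs are arbitrary reals.

The optimal ratio $\delta^*$ is the root of the convex function

$$h(\delta)=\max_{x\in\mathcal X}\,(a-\delta b)x .$$

Newton's method, also called Dinkelbach's method [5], finds this root with one linear optimization over $\mathcal X$ per iteration. Radzik [13] proved that it stops after $O(p^4\log^2p)$ iterations, and after $\tilde O(p^3)$ iterations if $b\ge0$. The general bound was lowered to $O(p^2\log^2p)$ in [14] and to $O(p^2\log p)$ by Wang, Yang and Zhang [17]. Dadush, Koh, Natura and Végh [3] obtained $O(p\log p)$ for an accelerated, look-ahead version.

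We show that for $b\ge 0$ the original method takes at most $(\frac12+o(1))\,p\log p/\log\log p$ iterations, and that the constant $\frac12$ is best possible. Logarithms are to base 2.

The second part of the paper concerns the *maximum mean-weight cut* (MWC) problem in a network with $n$ vertices, $m$ arcs, and nonnegative capacities and weights. Minimizing the maximum arc cost of a transshipment reduces to this problem. Megiddo's parametric search [10] solves it in $\tilde O(n^3m)$ time. Radzik [13] showed that Newton's method takes $O(m)$ iterations, each a maximum flow computation. With the $O(nm)$ bound for maximum flow [11] this gives $O(m^2n)$ time. He conjectured that the number of iterations is in fact $O(n)$.

We show that the conjecture is false: $\Omega(m)$ iterations can be necessary at every density, even with look-ahead. A modified method, however, comes within a logarithmic factor of the conjectured bound. It chooses its starting points by ordering the vertices greedily, and it contracts a cycle after every $O(\log n)$ flow computations. In total it solves $O(n\log n)$ maximum flow problems with small integer capacities. This gives a strongly polynomial running time of $nm^{1+o(1)}$, an improvement by a factor of almost $m$.

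## 2 Newton's Method for LFCO with Nonnegative Weights

The method starts at $\delta_1=0$. Iteration $i$ finds an arbitrary maximizer $x_i$ of $(a-\delta_ib)x$. Put $H_i=h(\delta_i)$ and $B_i=bx_i$. If $H_i=0$, the method stops. Otherwise it continues with

$$\delta_{i+1}=\frac{ax_i}{bx_i}=\delta_i+\frac{H_i}{B_i}.$$

Let $N$ be the number of iterations with $H_i>0$, so there are $N+1$ in all. For $i<N$ let $\gamma_i=H_{i+1}/H_i$. From $H_i\ge(a-\delta_ib)x_{i+1}=H_{i+1}+H_iB_{i+1}/B_i$ we get Radzik's inequality

$$\gamma_i+\frac{B_{i+1}}{B_i}\le1. \tag{1}$$

In particular $B_1>\dots>B_N$.

We count separately the iterations with large and with small $\gamma_i$. A similar trade-off underlies the weakly polynomial bounds in [14]. The first lemma is a continuous version of Lemma 6 of [13].

**Lemma 1** *If $b\ge0$, then $\sum_{i<N}\gamma_i\le2p$.*

**Proof.** An object $j$ of $x_i$ has $b_j\le B_i$. Summing over the objects of $x_i$ with positive weight, (1) gives

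$$\gamma_i\le\frac{B_i-B_{i+1}}{B_i}=\sum_j b_j\,\frac{B_i-B_{i+1}}{B_i^2}\le\sum_j b_j\int_{B_{i+1}}^{B_i}\frac{dt}{\max(t,b_j)^2}.$$

The intervals of integration for different $i$ do not overlap. So object $j$ contributes at most $b_j\int_0^\infty\max(t,b_j)^{-2}dt=2$ in total. ∎

The second lemma rests on the size of determinants with entries $0,\pm1$, as do the bounds of Radzik and Goemans on geometric sequences of subset sums [13, 14]. We apply it to differences of consecutive structures. This lets us use a different linear function in each iteration.

**Lemma 2** *For $K>2$, the number of indices $i<N$ with $\gamma_i\le1/K$ is at most*

$$p+1+\frac{p\log p}{2\log(K/2)}.$$

**Proof.** We may assume $N\ge3$. Let $y_k=x_k-x_{k+1}$ for $k<N$. Fix $i$ with $2\le i<N$ and put $w=a-\delta_{i+1}b$. Since $wx_i=0$,

$$wy_{i-1}=-H_iB_{i-1}/B_i\le-H_i,\qquad wy_i=-H_{i+1}.$$

For $k>i$, the optimality of $x_k$ gives

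$$wy_k=(a-\delta_kb)y_k+(\delta_k-\delta_{i+1})(B_k-B_{k+1})\ge0 .$$

These terms sum to $wx_{i+1}-wx_N$, which is at most $H_{i+1}$ because $wx_N\ge0$. Hence

$$\sum_{k\ge i}|wy_k|\le 2H_{i+1}\le2\gamma_i\,|wy_{i-1}|. \tag{2}$$

Let $I$ be the set of indices $k$ such that $y_k$ is not in the span of $y_{k+1},\dots,y_{N-1}$. The vectors indexed by $I$ form a basis of the span $L$ of all the $y_k$, so $r=|I|\le p$. Choose $r$ coordinates onto which $L$ projects injectively, and compute determinants in these coordinates. Let $D_k$ be the largest absolute determinant of $r$ vectors $y_l$ with $l\in I$ or $l\ge k$. Integrality and Hadamard's inequality give

$$1\le D_N\le\dots\le D_1\le p^{p/2}.$$

Suppose that $i-1\notin I$. Write $y_{i-1}=\sum_l z_ly_l$ in a basis attaining $D_i$. Consider the least $l$ with $z_l\ne0$. If $l<i$, then $l\in I$ and $l<i-1$, and the equation expresses $y_l$ through later vectors. This is impossible, so only indices $l\ge i$ occur.

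By (2), some $|z_l|$ is at least $1/(2\gamma_i)$. Exchanging this $y_l$ for $y_{i-1}$ shows that $D_{i-1}\ge D_i/(2\gamma_i)$. Thus each index with $\gamma_i\le 1/K$ accounts for a factor of at least $K/2$ in $D_1/D_N$, except for $i=1$ and the at most $p$ indices with $i-1\in I$. ∎

**Theorem 1** *On every LFCO instance with $p$ objects and nonnegative weights, Newton's method takes at most $(\frac12+o(1))\,p\log p/\log\log p$ iterations.*

**Proof.** By Lemma 1, at most $2pK$ indices have $\gamma_i>1/K$. Add the bound of Lemma 2 and take $K=\log p/(\log\log p)^2$. ∎

For the lower bound we need a long geometric sequence of subset sums. Sequences of length $\Omega(p\log p)$ are due to Goldmann (see [8]), and the use of characters of the cube goes back to Håstad [9]; see also [1]. We prove the version that we need.

**Lemma 3** *Let $k\ge3$, $t\ge1$ and $\Lambda=t(k2^{k-1}-k^2)$. There is $c\in\mathbb R^{t2^k}$ such that for every integer $e$ with $0\le e<\Lambda$, some $0/1$ vector $z$ satisfies $\frac67\,2^e\le cz\le\frac87\,2^e$.*

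**Proof.** Index the coordinates by the points of $t$ copies of $\{-1,1\}^k$. For a copy $s$ and a set $R\subseteq\{1,\dots,k\}$, let $\chi_{s,R}$ equal $\prod_{i\in R}\xi_i$ at the point $\xi$ of copy $s$, and zero on the other copies. These vectors form a basis, so we may prescribe all the products $c\chi_{s,R}$.

Set them to zero for $|R|\le2$. List the remaining pairs $(s,R)$ by nondecreasing $|R|$, and let $e_l$ be the total size of the first $l$ sets. Set the product for the $l$th pair to $2^{e_l}$. The last $e_l$ equals $\Lambda$.

Write $e=e_{l-1}+j$, where $(s,R)$ is the $l$th pair and $0\le j<|R|$. Choose $2^j$ sign patterns on $R$ with product $1$. Let $z$ indicate the points of copy $s$ that show one of these patterns. Then $z$ is a combination of the $\chi_{s,R'}$ with $R'\subseteq R$. The coefficient of $\chi_{s,R}$ is $2^{j-|R|}$, and no coefficient is larger in absolute value. Therefore

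$$|cz-2^e|\le2^{j-|R|}\sum_{l'<l}2^{e_{l'}}\le 2^e\left(\tfrac18+\tfrac1{64}+\cdots\right)=\tfrac17\,2^e. \qquad ∎$$

**Theorem 2** *There are LFCO instances with $p$ objects and nonnegative weights on which Newton's method takes $(\frac12-o(1))\,p\log p/\log\log p$ iterations.*

**Proof.** Let $p$ be large. Put

$$\ell=\left\lceil \frac{2p}{\log\log p}\right\rceil,\quad k=\lfloor\log p-\log\log p\rfloor,\quad t=\left\lfloor \frac{p-\ell}{2^k}\right\rfloor,\quad Q=2^{\lceil\log\log p\rceil}.$$

Lemma 3 applies with $\Lambda=(\frac12-o(1))p\log p$. Let $\kappa=\log(8Q)$ and $N=\lfloor\Lambda/\kappa\rfloor$. For $1\le i\le N$, let $z_i$ be the vector for $e=\kappa(N-i)$, and let $C_i=cz_i$. Then $C_{i+1}/C_i\le1/(6Q)$.

Define integers $B_N=Q$ and $B_i=\lceil(1+1/Q)B_{i+1}\rceil$. They satisfy $B_i\le(1+2/Q)B_{i+1}\le2B_{i+1}$. Hence $\log B_1\le\log Q+3N/Q<\ell$.

Let $M=C_1+1$. Take $\ell$ objects with weights $2^j$ and costs $M2^j$, for $0\le j<\ell$. Take $t2^k$ further objects with zero weights and cost vector $-c$. Any remaining objects are unused. The structure $x_i$ consists of the binary digits of $B_i$ followed by $z_i$, and $\mathcal X=\{x_1,\dots,x_N\}$. The ratio of $x_i$ is $r_i=M-C_i/B_i$, which increases with $i$.

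At $\delta=0$ the unique maximizer is $x_1$, by the choice of $M$. At $\delta=r_i$ the value of $x_j$ is $C_iB_j/B_i-C_j$, and it is positive exactly when $j>i$. Moreover $x_{i+1}$ beats all later structures, because

$$\frac{B_{i+1}-B_{i+2}}{B_i}\ge\frac1{4Q}>\frac{C_{i+1}}{C_i}.$$

So the method visits all $N$ structures. ∎

## 3 The Maximum Mean-Weight Cut Problem

A *network* is a digraph $(V,E)$ with capacities $u\ge0$, weights $b\ge0$ and demands $d:V\to\mathbb R$ that sum to zero. We delete loops, merge parallel arcs, and replace infinite capacities by the total positive demand. We assume $2\le n\le m<n^2$.

For $\delta\ge0$ let $u_\delta=u+\delta b$. We identify a cut with its sink side $T\subseteq V$, and write $\mathrm{in}(T)$ for the set of arcs entering $T$. The *weight* and the *slack* of $T$ are

$$B(T)=b(\mathrm{in}(T)),\qquad \sigma_\delta(T)=u_\delta(\mathrm{in}(T))-d(T).$$

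The slack is affine and nondecreasing in $\delta$. Its negative is the *surplus*. Let $h(\delta)\ge0$ be the largest surplus, with $T=\emptyset$ allowed, and let

$$\delta^*=\min\{\delta\ge0: h(\delta)=0\}.$$

We assume that $\delta^*$ exists, that is, no cut of weight zero has positive surplus.

By Gale's theorem [7], $\delta^*$ is the least $\delta\ge 0$ for which the demands can be met within the capacities $u_\delta$. If $\delta^*>0$, it is also the largest *ratio* $-\sigma_0(T)/B(T)$ over cuts of positive weight. The MWC problem asks for $\delta^*$ and, if $\delta^*>0$, for a cut attaining this ratio. Newton's method starts at zero, and repeatedly finds a cut of maximum surplus and moves to its ratio.

The following example shows that the $O(m)$ bound of [13] cannot be improved for this method. It was suggested by the quadratically long chains of ring families of Goemans, Gupta and Jaillet [8].

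**Theorem 3** *For all $n\ge4$ and $n\le m\le n(n-1)$, there is a network with $n$ vertices and $m$ arcs on which Newton's method takes $\Omega(m)$ iterations. The same holds for the look-ahead method of [3], started at zero.*

**Proof.** Let $l=\lfloor n/2\rfloor$ and $k=\min(l,\lfloor m/(2l)\rfloor)$, so that $kl=\Omega(m)$. Take vertices $v_1,\dots,v_k$ with demand $-l$, vertices $w_1,\dots,w_{l-1}$ with demand $1$, and a vertex $w_l$ with demand $kl-l+1$. Add the arcs $(v_{i+1},v_i)$ and $(w_{j+1},w_j)$, with capacity $kl$ and weight zero.

Each $q\in\{1,\dots,kl\}$ has a unique form $q=il-j$ with $1\le i\le k$ and $0\le j<l$. Add the arc $e_q=(v_i,w_{j+1})$ with capacity zero and weight $K^q$, where $K=8kl$. There are fewer than $2kl\le m$ arcs. Isolated vertices and arcs of zero capacity and weight bring the counts to $n$ and $m$, and we ignore them.

A cut with positive surplus contains no arc of capacity $kl$. Its source side is therefore $\{v_1,\dots,v_i,w_1,\dots,w_j\}$, and $d(T)>0$ forces $i\ge1$ and $j<l$. Call this cut $T_q$, where $q=il-j$. Its surplus at zero is $q$. It contains $e_q$. It contains $e_{i'l-j'}$ only if $i'\le i$ and $j'\ge j$, and then $i'l-j'\le q$. Hence $K^q\le B(T_q)\le2K^q$, and the ratios $r_q=q/B(T_q)$ decrease with $q$.

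The first iteration finds $T_{kl}$. Now let $1\le q<kl$ and $r_{q+1}\le\delta\le2r_{q+1}$. The surplus of $T_q$ at $\delta$ is at least

$$q-\frac{4(q+1)}K\ge q-\frac12.$$

Cuts with a smaller index have surplus at most $q-1$, and those with a larger index have no positive surplus. So $T_q$ is the unique maximizer.

After finding $T_{q+1}$ at a point $\delta'\ge0$, Newton's method moves to $r_{q+1}$. The look-ahead method moves to $r_{q+1}$ or to $2r_{q+1}-\delta'$. Both therefore visit all $kl$ cuts. ∎

## 4 A Modified Newton's Method for the MWC Problem

The cuts in the last example can be found without any flow computation. We exploit this in general. If the prefixes of some vertex order all have slack close to zero, a greedy procedure finds an order that is almost as good. A short run of Newton's method from there reaches an accuracy that no order can match, and this forces a contraction.

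Throughout, $n$ and $m$ refer to the input network, so they also bound the size of every contracted network.

### 4.1 Orders and pseudoflows

For $U,W\subseteq V$, let $E(U,W)$ be the set of arcs joining $U\setminus W$ and $W\setminus U$, in either direction. Counting arcs gives

$$\sigma_\delta(U)+\sigma_\delta(W)-\sigma_\delta(U\cap W)-\sigma_\delta(U\cup W)=u_\delta(E(U,W))\ge0. \tag{3}$$

A *pseudoflow at $\delta$* is a function $f$ on $E$ with $0\le f\le u_\delta$. The residual demand $d^f(v)$ is $d(v)$ minus the net inflow at $v$. The *deficit* $\Delta(f)$ is the sum of the positive residual demands. Each arc $e$ gives a forward residual arc of capacity $u_\delta(e)-f(e)$ and a backward one of capacity $f(e)$. At most $m$ residual arcs enter a set $T$. If $r^f(T)$ is their total capacity, then

$$\sigma_\delta(T)=r^f(T)-d^f(T),\qquad |d^f(T)|\le\Delta(f). \tag{4}$$

In particular $h(\delta)\le\Delta(f)$.

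The *error* of a linear order $\pi$ of $V$ at $\delta$ is

$$\rho(\pi,\delta)=\max\{|\sigma_\delta(U)|: U\text{ is a prefix of }\pi\}.$$

Let $\nu$ be the minimum error over all orders and all $\delta\ge0$, and let $(\pi^\circ,\delta^\circ)$ attain it. Put $\mu=2n\nu$. These quantities appear only in the analysis. Two orders *disagree* on an arc if they place its ends in opposite order.

**Lemma 4** *Let $\pi,\pi'$ be orders and $\delta\ge0$.*

1. *Let $f_{\pi,\delta}$ saturate the arcs from later to earlier vertices of $\pi$ and vanish elsewhere. Then $h(\delta)\le\Delta(f_{\pi,\delta})\le n\rho(\pi,\delta)$.*
2. *If $u_\delta(e)\le\lambda$ for every arc $e$ on which $\pi$ and $\pi'$ disagree, then $\rho(\pi,\delta)\le n\rho(\pi',\delta)+m\lambda$.*
3. *If $0\le\delta_0\le\min(\delta,\delta^\circ)$ and $\pi$ disagrees with $\pi^\circ$ on $e$, then $u_{\delta_0}(e)\le3n\rho(\pi,\delta)$.*

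**Proof.** 1. For $f=f_{\pi,\delta}$, every prefix $U$ has $r^f(U)=0$, so $d^f(U)=-\sigma_\delta(U)$. Hence $|d^f(v)|\le2\rho(\pi,\delta)$ for every $v$. The deficit is half the sum of these absolute values.

2\. The pseudoflows $f_{\pi,\delta}$ and $f_{\pi',\delta}$ differ only on the arcs of disagreement. So the residual demands of a prefix of $\pi$ under the two pseudoflows differ by at most $m\lambda$. Apply (4) and part 1.

3\. Let $\rho=\rho(\pi,\delta)\ge\nu$ and $\delta'=\min(\delta,\delta^\circ)$. Part 1, applied to the pair whose parameter is $\delta'$, gives $h(\delta')\le n\rho$. By monotonicity, the prefixes of both orders have slack at most $\rho$ at $\delta'$. There are prefixes $U$ of $\pi$ and $W$ of $\pi^\circ$ with $e\in E(U,W)$. Now (3) gives $u_{\delta_0}(e)\le u_{\delta'}(e)\le2\rho+2n\rho\le3n\rho$. ∎

### 4.2 Choosing the starting point

We approximate $\nu$ within a polynomial factor without computing flows.

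Procedure $\mathrm{Greedy}(\tau,\delta_0)$ takes a tolerance $\tau>0$ and a number $\delta_0\in[0,\delta^*]$. It builds an order $\pi$ from left to right. In step $j$, with current prefix $U$, it appends a vertex $v\notin U$ that maximizes

$$\sup\{\delta\in\mathbb R:\ \sigma_0(U\cup\{v\})+\delta B(U\cup\{v\})\le j\tau\}. \tag{5}$$

The supremum may be $\pm\infty$. The procedure returns $\pi$ and the least $\delta\ge\delta_0$ at which all prefixes have slack at least $-\tau$. Thus $\delta_0\le\delta\le\delta^*$. The call *succeeds* if $\rho(\pi,\delta)\le n\tau$.

**Lemma 5** *Greedy runs in $O(m\log^2n)$ time. If $\tau\ge\mu$ and $\delta_0\le\delta^\circ$, then it succeeds, $\delta\le\delta^\circ$, and $\rho(\pi,\delta^\circ)\le n\tau$.*

**Proof.** By Lemma 4.1, all slacks at $\delta^\circ$ are at least $-n\nu\ge-\tau$. Hence $\delta\le\delta^\circ$.

We show by induction that the $j$th prefix has slack at most $j\tau$ at $\delta^\circ$. Let $U$ be the prefix before step $j$, and let $W$ be the shortest prefix of $\pi^\circ$ not contained in $U$. Then $U\cup W=U\cup\{v\}$ for a single vertex $v$, and (3) gives

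$$\sigma_{\delta^\circ}(U\cup\{v\})\le(j-1)\tau+\nu+n\nu\le j\tau.$$

So (5) is at least $\delta^\circ$ for this vertex, and hence for the chosen one. Monotonicity completes the induction. All prefix slacks therefore lie in $[-\tau,n\tau]$, both at $\delta^\circ$ and at $\delta$.

For the running time, store for each $v\notin U$ the point

$$\big(B(U\cup\{v\})-B(U),\ \ \sigma_0(U\cup\{v\})-\sigma_0(U)\big).$$

It changes only when a neighbor of $v$ is appended, so there are $O(m)$ updates. No stored point lies to the left of $(-B(U),\,j\tau-\sigma_0(U))$. Maximizing (5) amounts to finding the lower tangent from this point to the convex hull of the stored points. The structure of Overmars and van Leeuwen [12] supports updates and tangent queries in $O(\log^2n)$ time each. ∎

Procedure $\mathrm{Search}(\delta_0)$ selects the tolerance. Let $\lambda_1<\dots<\lambda_q$ be the distinct positive values of $u_{\delta_0}$, and let $\lambda_0=0$. Index $i\in\{1,\dots,q\}$ stands for the call $\mathrm{Greedy}(\lambda_i/(4n^2),\delta_0)$. Index $0$ counts as a failure. Index $q+1$ counts as a success, with an arbitrary order.

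Bisection finds a failing index $i$ such that $i+1$ succeeds; this does not require success to be monotone in $i$. The procedure returns the order of index $i+1$.

**Lemma 6** *If $\delta_0\le\delta^\circ$, then every arc $e$ on which the order returned by $\mathrm{Search}(\delta_0)$ disagrees with $\pi^\circ$ has $u_{\delta_0}(e)\le4n^2\mu$.*

**Proof.** If $i<q$, then success and Lemma 4.3 give $u_{\delta_0}(e)\le\frac34\lambda_{i+1}$. So in all cases $u_{\delta_0}(e)\le\lambda_i$. If $i\ge1$, then failure and Lemma 5 give $\lambda_i<4n^2\mu$. ∎

We would like to call Search at $\delta^\circ$, which is unknown. Procedure $\mathrm{Start}$ either finds a good order at zero or estimates $\delta^\circ$ within a factor of two.

1. Let $\pi_1=\mathrm{Search}(0)$ and $\rho_1=\rho(\pi_1,0)$. If $\rho_1=0$, return $(\pi_1,0)$.
2. Let $\tau=\rho_1/(8mn^2)$ and $(\pi_2,\delta_2)=\mathrm{Greedy}(\tau,0)$.
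3. Let $\pi_3=\mathrm{Search}(\delta_2)$, and let $\delta_3$ be the least minimizer of $\rho(\pi_3,\delta)$ over $\delta\ge0$.
4. Return whichever of $(\pi_1,0)$ and $(\pi_3,\delta_3)$ has the smaller error.

**Lemma 7** *In $O(m\log^3n)$ time, Start returns a pair $(\pi,\delta)$ with $\delta\le\delta^*$ and $\rho(\pi,\delta)\le17mn^3\nu$.*

**Proof.** There are $O(\log n)$ calls to Greedy, and $\delta_3$ is read from the upper envelope of $O(n)$ lines. From $\delta^*$ on, all slacks are nonnegative and nondecreasing, so $\delta_3\le\delta^*$.

If $\rho_1=0$ or $\tau<\mu$, then $\rho_1\le16mn^3\nu$ and we are done. Otherwise Lemma 5 shows that $\delta_2\le\delta^\circ$, and that $\pi_2$ has error at most $n\tau$ both at $\delta_2$ and at $\delta^\circ$.

We claim that $\delta_2\ge\delta^\circ/2$. Suppose not. Then $s=\delta_2/(\delta^\circ-\delta_2)$ lies in $[0,1)$, and $\sigma_0=(1+s)\sigma_{\delta_2}-s\sigma_{\delta^\circ}$. It follows that $\rho(\pi_2,0)\le3n\tau$. If $\pi_1$ and $\pi_2$ disagree on an arc $e$, one of them disagrees with $\pi^\circ$ on $e$. Lemma 6 or Lemma 4.3 then gives $u(e)\le4n^2\tau$. By Lemma 4.2,

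$$\rho_1\le3n^2\tau+4mn^2\tau<8mn^2\tau=\rho_1,$$

a contradiction.

The claim gives $u_{\delta^\circ}\le2u_{\delta_2}$. By Lemma 6, the arcs on which $\pi_3$ and $\pi^\circ$ disagree have $u_{\delta^\circ}(e)\le8n^2\mu$. Lemma 4.2 yields

$$\rho(\pi_3,\delta_3)\le\rho(\pi_3,\delta^\circ)\le n\nu+8mn^2\mu\le17mn^3\nu. \qquad ∎$$

### 4.3 Newton steps with rounded capacities

Let $(\pi,\delta_0)$ be returned by Start, and suppose that $\rho=\rho(\pi,\delta_0)>0$. Put

$$f_0=f_{\pi,\delta_0},\qquad \bar H=n\rho,\qquad \varepsilon=\frac{\rho}{36m^2n^3},\qquad\zeta=\frac\varepsilon3 .$$

Lemmas 4.1 and 7 give

$$h(\delta_0)\le\Delta(f_0)\le\bar H,\qquad 2m\varepsilon<\nu. \tag{6}$$

Our aim is to reduce the deficit to $\varepsilon$. We evaluate $h$ by rounding the residual network, a standard device (see, for example, [4]).

**Lemma 8** *For any $\delta\ge\delta_0$ we can find a pseudoflow $f$ at $\delta$ and a cut $T$ with*

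$$h(\delta)\le\Delta(f)\le-\sigma_\delta(T)+\zeta. \tag{7}$$

*This takes $O(m\log n)$ operations and one maximum flow computation with at most $n+2$ vertices, at most $3m$ arcs, and integer capacities at most $432m^3n^4$.*

**Proof.** Regard $f_0$ as a pseudoflow at $\delta$ and form its residual network. Add a source with an arc to each vertex of negative residual demand, and a sink with an arc from each vertex of positive residual demand. The new arc at $v$ has capacity $|d^{f_0}(v)|$. By (4), the source–sink cut corresponding to $T\subseteq V$ has capacity $\Delta(f_0)+\sigma_\delta(T)$. It contains at most $m+n\le2m$ arcs.

Truncate all capacities at $2\bar H$ and round them down to multiples of $\theta=\zeta/(2m)$. Since $2\bar H/\theta=432m^3n^4$, each rounding takes $O(\log n)$ operations by bisection. Compute a maximum flow, of value $F$, and a minimum cut $T$.

We have $F\le\bar H$, so this cut contains no truncated arc. Thus $\Delta(f_0)+\sigma_\delta(T)\le F+\zeta$. Augmenting $f_0$ by the flow gives a pseudoflow of deficit $\Delta(f_0)-F$. ∎

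We call one use of Lemma 8 an *evaluation*. Before the Newton steps, we bisect over long steps determined by the arc weights. Long steps of other kinds were used in [3, 15].

**Lemma 9** *With $O(\log n)$ evaluations we can find $\delta\in[\delta_0,\delta^*]$ and a pseudoflow $f$ at $\delta$ with $\Delta(f)\le\varepsilon$.*

**Proof.** If all weights are zero, no cut has positive surplus and one evaluation at $\delta_0$ suffices. Otherwise let $\beta_1>\dots>\beta_q$ be the distinct positive weights. Put $t_0=\delta_0$ and $t_k=\delta_0+\bar H/\beta_k$ for $k\geq 1$. By (6), a cut containing an arc of weight at least $\beta_k$ has nonnegative slack from $t_k$ on.

Call $k\ge1$ *high* if the evaluation at $t_k$ returns a cut of nonnegative slack, and *low* otherwise. Declare $0$ low. A low index has $t_k\le\delta^*$, and a high index has $h(t_k)\le\zeta$ by (7). Index $q$ is high, because cuts of weight zero have nonnegative slack. Bisection finds a low $k$ such that $k+1$ is high. Let $\beta=\beta_{k+1}$.

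Run Newton's method from $t_k$. At the current point $\delta_i$, perform an evaluation and stop if $\Delta(f)\le\varepsilon$. Otherwise the returned cut has surplus $H_i>2\zeta$, and hence weight $B_i>0$. Move to its ratio $\delta_{i+1}=\delta_i+H_i/B_i\le\delta^*$.

Consider an iteration that does not stop. Since $\delta_i\ge t_k$, we have $H_i\le\bar H$ and $B_i\le m\beta$. Also

$$\zeta\ge h(t_{k+1})\ge H_i-(t_{k+1}-\delta_i)B_i\ge2\zeta-\bar HB_i/\beta,$$

so $B_i\ge\zeta\beta/\bar H$. Therefore

$$2\zeta^2\beta/\bar H\le H_iB_i\le m\beta\bar H. \tag{8}$$

For two consecutive such iterations, (7) gives $H_i+\zeta\ge h(\delta_i)\ge H_{i+1}+H_iB_{i+1}/B_i$. Hence

$$\frac{H_{i+1}}{H_i}+\frac{B_{i+1}}{B_i}\le\frac32,\qquad\text{and so}\qquad H_{i+1}B_{i+1}\le\frac9{16}H_iB_i.$$

By (8), the number of iterations is $O(\log(m\bar H/\zeta))=O(\log n)$. ∎

### 4.4 Contraction

Let $\delta$ and $f$ be given by Lemma 9. A residual arc is *abundant* if its capacity exceeds $\varepsilon$. Contracting abundant cycles is a familiar step in strongly polynomial flow algorithms [11], in the tradition of Tardos [16]. What Start adds is a guarantee that such a cycle exists.

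**Lemma 10** *There is a directed cycle of abundant arcs. Contracting its vertices into one, with the sum of their demands, does not change $\delta^*$.*

**Proof.** If there is no such cycle, order the vertices so that all abundant arcs point forward. Then no abundant arc enters a prefix. By (4), this order has error at most $m\varepsilon+\varepsilon\le2m\varepsilon$ at $\delta$. By (6) this is less than $\nu$, a contradiction.

Contraction removes exactly the cuts that separate two vertices of the cycle. An abundant arc enters each such cut $T$, so $\sigma_{\delta^*}(T)\ge\sigma_\delta(T)>0$ by (4). If $\delta^*>0$, every cut of maximum ratio has zero slack at $\delta^*$ and therefore survives. If $\delta^*=0$, removing cuts leaves it zero. ∎

The modified method repeats the following *phase* on the current network.

1. Call Start. If the returned pair $(\pi,\delta)$ has error zero, output $\delta$ and stop.
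2. Compute a pseudoflow as in Lemma 9.
3. Contract a cycle of abundant arcs, deleting loops and merging parallel arcs.

**Theorem 4** *For arbitrary real demands and nonnegative real capacities and weights with finite $\delta^*$, the modified method solves the MWC problem. It uses $O(n\log n)$ maximum flow computations, each with $O(n)$ vertices, $O(m)$ arcs and integer capacities $n^{O(1)}$, and $O(nm\log^3n)$ further arithmetic operations and comparisons.*

**Proof.** By Lemma 10, every phase but the last removes a vertex and preserves $\delta^*$. A network with one vertex has error zero. So there are at most $n$ phases, and Lemmas 7–9 give the stated counts.

In the last phase $h(\delta)=0$ by Lemma 4.1, and $\delta\le\delta^*$ by Lemma 7. Hence $\delta=\delta^*$. If $\delta^*>0$, some prefix of $\pi$ has positive weight, since otherwise $\rho(\pi,0)=0$ and $h(0)=0$. This prefix has zero slack at $\delta^*$. Undoing the contractions turns it into a maximum mean-weight cut. ∎

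For rational input all numbers have polynomial length. Indeed, each phase starts afresh from sums of input numbers, and every Newton step moves to the ratio of a cut. The other numbers arise from these by additions, by scaling with integers of size $n^{O(1)}$, and by a bounded number of nested multiplications and divisions.

A maximum flow with polynomially bounded integer capacities can be computed deterministically in $m^{1+o(1)}$ time [2]. Once $\delta^*$ is known, one exact maximum flow computation gives a transshipment within $u_{\delta^*}$ in $O(nm)$ time [11]. Finally, Theorem 4 of [13] reduces the minimization of the maximum arc cost, for nonnegative costs, to computing one value $\delta^*$, at the price of one sort and $O(\log m)$ exact maximum flows. We obtain the following.

**Corollary 1** *The MWC problem with nonnegative weights and finite $\delta^*$, and the minimum maximum arc cost transshipment problem with nonnegative costs, have deterministic strongly polynomial algorithms running in $nm^{1+o(1)}$ time.*

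Using the randomized near-linear maximum flow algorithm of the recent preprint [18] in place of [2] gives $\tilde O(nm)$ expected time.

## 5 Concluding Remarks

For nonnegative weights, the worst case of Newton's method is now known up to a factor $1+o(1)$ for LFCO, and up to a constant factor for the MWC problem. Nonnegativity enters Theorem 1 through Lemma 1, and we do not claim that bound for weights of mixed signs.

The count in Theorem 4 improves on $O(m)$ when $m$ grows faster than $n\log n$. The running time in Corollary 1 improves on $O(m^2n)$ at every density. We do not know whether $O(n)$ flow computations suffice with nearly linear additional work for each. The logarithm in our bound comes from the polynomial losses in Lemmas 7 and 10 and from the bisection over the weights.
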